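# A short proof of the separation theorem for composite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** He and Tawarmalani relax a composite function by convexifying the graph of its outer-function over a polytope $P$, which records bounds on the inner-functions and their estimators. Their main theorem states that, for $d$ inner-functions with $n$ estimators each, this convex hull can be separated with $O(dn)$ operations and one call to a separation oracle for the corresponding hull over a product of simplices $Q\subseteq P$. We give a short, self-contained proof. We keep their first step, which maps the given point into $Q$ using planar concave envelopes. We then show that one more planar envelope per inner-function turns any cut returned by the oracle into a cut over $P$. The proof needs no extended formulation, sign-correction algorithm, or analysis of the faces of $Q$. The outer-function is arbitrary and may be vector-valued.

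**Keywords** Factorable programming · Composite relaxations · Separation oracles · Planar convex hulls

**Mathematics Subject Classification** 90C11 · 90C26 · 90C30

## 1 Introduction

Global solvers for mixed-integer nonlinear programs obtain their bounds from convex relaxations, most often built by factorable programming [8,9]. For a composite function $\phi\circ(f_1,\dots,f_d)$, this scheme relaxes the outer-function $\phi$ over a box that contains the range of the inner-functions $f_i$. Any further information about the inner-functions is lost at this step.

He and Tawarmalani [5] retain some of this information by replacing the box with a polytope $P$, whose coordinates represent the inner-functions and their bounded estimators. Although $P$ has exponentially many vertices even for $d=1$, their main result [5, Theorem 4] reduces separation over $P$, in linear time, to separation over a product of simplices $Q$. The reduction underlies the algorithms for supermodular outer-functions in [6]. A simpler validity proof for those supermodular cuts appears in [7], which quotes the relation between $P$ and $Q$ from [5]. Other relaxations of composite functions are developed in [10]. We are not aware of a second proof of the reduction itself.

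The proof in [5] rests on five lemmas and three propositions. It lifts $P$ and $Q$ into a common extended formulation, studies a family of interpolation maps and the faces of $Q$ that they define, and corrects the signs in the oracle's cut with a dedicated algorithm whose invariants must be verified.

In this paper, we derive the theorem from one identity, the expansion of a piecewise-linear function in the functions $\min\{a_j,t\}$, and use the identity twice. For a concave envelope built from the given point, the coefficients are convex multipliers that place the query point in $Q$. For a convex envelope built from the oracle's cut, they are the coefficients of the desired cut over $P$. If the oracle instead reports membership, a diagonal scaling finishes the proof. The same argument covers vectors of outer-functions [5, Theorem 6], and it yields the converse reduction and the preservation of tight cuts. We do not revisit the separate result on facet generation [5, Theorem 7].

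Several ingredients are borrowed. The first envelope, its contact set, and the sign condition required of a cut all come from [5], and points of $Q$ are related to probability distributions in [6]. The expansion is classical in the theory of convex functions [4], and reading a distribution from changes of slope is standard in option pricing [2]. Our contribution is the construction of the cut by a second envelope, taken over the contact set only, and the short proof that results.

**Notation** We write $\operatorname{conv}(S)$ for the convex hull of a set $S$ and $\langle\cdot,\cdot\rangle$ for the inner product. Inequalities between vectors are componentwise. For $u=(u_1,\dots,u_d)$, we let $u_{\cdot n}:=(u_{1n},\dots,u_{dn})$. Running times count arithmetic operations and comparisons.

## 2 The separation problem for composite relaxations

In this section, we recall the setting of [5] and choose convenient coordinates. Let $n\ge1$ and, for $i=1,\dots,d$, fix bounds $a_{i0}<\dots<a_{in}$. The variable $u_{in}$ represents $f_i$, and $u_{ij}$ represents an underestimator of $f_i$ that is at most $a_{ij}$. Following [5, (8) and (10)], let $P:=\prod_{i=1}^dP_i$ and $Q:=\prod_{i=1}^dQ_i$, where

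$$
\begin{aligned}
P_i&:=\big\{u_i\in\mathbb R^{n+1}\ \big|\ u_{i0}=a_{i0},\ \ a_{i0}\le u_{ij}\le\min\{a_{ij},u_{in}\}\text{ for }j=1,\dots,n\big\},\\
Q_i&:=\operatorname{conv}\big\{(\min\{a_{il},a_{ij}\})_{l=0}^n\ \big|\ j=0,\dots,n\big\}.
\end{aligned}
$$

For an arbitrary function $\phi:\mathbb R^d\to\mathbb R^\kappa$ and $X\in\{P,Q\}$, define

$$
\Phi^X:=\big\{(u,\mu)\ \big|\ u\in X,\ \mu=\phi(u_{\cdot n})\big\}.
$$

The *separation problem* for a convex set asks us either to assert that a given point belongs to the set, or to return a valid linear inequality that the point violates. A *separation oracle* solves this problem. We assume nothing about which violated inequality it returns.

Subtract $a_{i0}$ from every $u_{ij}$ and $a_{ij}$, translate $\phi$ accordingly, and delete the constant coordinates $u_{i0}$. Checking the equations $u_{i0}=a_{i0}$, and converting points and inequalities, takes $O(dn)$ operations. We therefore assume from now on that $a_{i0}=0$.

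When working with a single factor, we suppress the index $i$ on vectors and bounds. With

$$
v(t):=\big(\min\{a_1,t\},\dots,\min\{a_n,t\}\big),
$$

the two polytopes become

$$
P_i=\big\{u\in\mathbb R^n\ \big|\ 0\le u\le v(u_n)\big\},\qquad
Q_i=\operatorname{conv}\big\{v(a_0),\dots,v(a_n)\big\}. \tag{1}
$$

Note that $u_n\in[0,a_n]$ on $P_i$, that $v(a_0)=0$, and that $v(t)_n=t$ for $t\in[0,a_n]$. Each $v(a_j)$ lies in $P_i$, so $Q_i\subseteq P_i$.

## 3 Separation via two planar envelopes

We first treat a single factor, where the outer-function plays no role. The factors are combined in Sect. 3.3.

### 3.1 Envelopes and their expansions

Consider finitely many points in the plane, listed by strictly increasing abscissa. Their *concave envelope* (resp. *convex envelope*) is the function whose graph is the upper (resp. lower) boundary of their convex hull. It is piecewise linear, and its endpoints and breakpoints are among the given points.

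Either envelope can be computed in linear time [1,3]. For the concave one, push the points onto a stack from left to right. Before each push, pop the top point as long as it lies on or below the segment from its predecessor to the new point. Each point is popped at most once.

**Lemma 1** *Let $g:[0,a_n]\to\mathbb R$ satisfy $g(0)=0$ and be affine with slope $m_j$ on $[a_{j-1},a_j]$ for $j=1,\dots,n$. Set $m_{n+1}:=0$ and $w_j(g):=m_j-m_{j+1}$. Then*

$$
g(t)=\langle w(g),v(t)\rangle\qquad\text{for all }t\in[0,a_n].
$$

*Proof* Both sides vanish at $0$. On $[a_{l-1},a_l]$, the right-hand side has slope $\sum_{j\ge l}w_j(g)=m_l$. □

### 3.2 Transferring points and cuts

Fix $\bar u\in P_i$, and use the convention $\bar u_0=\bar s_0=0$. As in [5, Algorithm 1], let

$$
c:=\text{concave envelope of }\big\{(a_j,\bar u_j)\ \big|\ j=0,\dots,n\big\},\qquad \bar s_j:=c(a_j). \tag{2}
$$

We call $\bar s$ the *lifting* of $\bar u$. Clearly $\bar u\le\bar s$. The *contact set* $J:=\{j\mid\bar s_j=\bar u_j\}$ contains $0$, $n$, and every $j$ for which $a_j$ is a breakpoint of $c$. Given $\alpha\in\mathbb R^n$, let

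$$
h:=\text{convex envelope of }\big\{\big(a_j,\langle\alpha,v(a_j)\rangle\big)\ \big|\ j\in J\big\},\qquad \alpha':=w(h). \tag{3}
$$

Since $0,n\in J$, both $c$ and $h$ are defined on $[0,a_n]$ and satisfy the hypotheses of Lemma 1. The following example shows the two constructions at work.

**Example 1** Let $d=1$, $n=4$, $a_j=j$, and $\phi(t)=t^2$. Take $\bar u=(0,\tfrac32,2,2)$ and $\bar\mu=7$. Then $\bar s=(\tfrac34,\tfrac32,2,2)$ and $J=\{0,2,3,4\}$. At $(\bar s,\bar\mu)$, the oracle may return

$$
\mu\le-5s_1+4s_2-5s_3+7s_4 .
$$

The right-hand side equals $0,1,7,9,16$ at the vertices of $Q$, so the cut is valid by convexity of $\phi$. It equals $25/4$ at $\bar s$, so the cut is violated. Read over $P$, however, this inequality holds at $(\bar u,\bar\mu)$ and fails at the point of $\Phi^P$ with $u=(1,0,3,4)$.

The convex envelope of $(0,0),(2,7),(3,9),(4,16)$ has slopes $3,3,3,7$, so $\alpha'=(0,0,-4,7)$. The inequality $\mu\le-4u_3+7u_4$ is valid for $\Phi^P$, and its right-hand side at $\bar u$ is $6<\bar\mu$. □

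**Lemma 2** *There are convex multipliers $(\lambda_j)_{j\in J}$ such that $\bar s=\sum_{j\in J}\lambda_jv(a_j)$. In particular, $\bar s\in Q_i$.*

*Proof* The concave function $\min\{t,\bar u_n\}$ lies on or above the points in (2), and hence on or above $c$. Since $c(0)=0$ and $c(a_n)=\bar u_n$, the slopes of $c$ satisfy $1\ge m_1\ge\dots\ge m_n\ge0$. Therefore $\lambda_0:=1-m_1$ and $\lambda_j:=w_j(c)$, $j=1,\dots,n$, are nonnegative and sum to one. They vanish outside $J$, where $c$ has no breakpoint. By Lemma 1, for $l=1,\dots,n$,

$$
\bar s_l=c(a_l)=\sum_{j\in J}\lambda_j\min\{a_j,a_l\}=\sum_{j\in J}\lambda_j\,v(a_j)_l. \qquad\square
$$

**Lemma 3** *The vector $\alpha'$ in (3) has the following properties.*

(a) *For each $u\in P_i$, there is an $s\in Q_i$ with $s_n=u_n$ and $\langle\alpha',u\rangle\ge\langle\alpha,s\rangle$.*

(b) $\langle\alpha',\bar u\rangle\le\langle\alpha,\bar s\rangle$.

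*Proof* (a) Let $t:=u_n$. The point $(t,h(t))$ is a convex combination of the points in (3). The same combination of the vertices $v(a_j)$ is a point $s\in Q_i$ with $s_n=t$ and $\langle\alpha,s\rangle=h(t)$. Since $h$ is convex, $\alpha'_j\le0$ for $j<n$. Moreover, $u\le v(t)$, with equality in the last coordinate. Thus, by Lemma 1,

$$
\langle\alpha',u\rangle\ge\langle\alpha',v(t)\rangle=h(t)=\langle\alpha,s\rangle .
$$

(b) For $j\notin J$, the function $h$ has no breakpoint at $a_j$, so $\alpha'_j=0$. For $j\in J$, we have $\bar u_j=\bar s_j$ and $h(a_j)\le\langle\alpha,v(a_j)\rangle$. By Lemmas 1 and 2,

$$
\langle\alpha',\bar u\rangle=\langle\alpha',\bar s\rangle=\sum_{j\in J}\lambda_jh(a_j)\le\sum_{j\in J}\lambda_j\langle\alpha,v(a_j)\rangle=\langle\alpha,\bar s\rangle. \qquad\square
$$

### 3.3 The separation algorithm

We now apply (2) and (3) to each factor, and write $\bar s=(\bar s_1,\dots,\bar s_d)$ and $\alpha'=(\alpha'_1,\dots,\alpha'_d)$ for the results.

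> **Algorithm 1** Separation of $(\bar u,\bar\mu)$ from $\operatorname{conv}(\Phi^P)$
>
> 1. If $\bar u\notin P$, return a violated constraint of $P$.
> 2. Compute $\bar s$ by (2), and call the oracle for $\operatorname{conv}(\Phi^Q)$ at $(\bar s,\bar\mu)$.
> 3. If the oracle asserts membership, assert that $(\bar u,\bar\mu)\in\operatorname{conv}(\Phi^P)$.
> 4. Otherwise, the oracle returns $\langle\alpha,s\rangle+\langle\beta,\mu\rangle+b\ge0$. Compute $\alpha'$ by (3), and return $\langle\alpha',u\rangle+\langle\beta,\mu\rangle+b\ge0$.

The next result is Theorem 4 of [5] when $\kappa=1$, and gives Theorem 6 of [5] for general $\kappa$.

**Theorem 1** *For any $\phi:\mathbb R^d\to\mathbb R^\kappa$, Algorithm 1 solves the separation problem for $\operatorname{conv}(\Phi^P)$ with $O(dn)$ operations and at most one call to a separation oracle for $\operatorname{conv}(\Phi^Q)$.*

*Proof* Step 1 is clearly correct, so let $\bar u\in P$.

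Suppose that $(\bar s,\bar\mu)\in\operatorname{conv}(\Phi^Q)$. Since $0\le\bar u\le\bar s$ and $\bar u_{\cdot n}=\bar s_{\cdot n}$, there are $\rho_{ij}\in[0,1]$ with $\bar u_{ij}=\rho_{ij}\bar s_{ij}$ and $\rho_{in}=1$. By (1), multiplying each coordinate $s_{ij}$ by $\rho_{ij}$ maps $Q\subseteq P$ into $P$, and it leaves $s_{\cdot n}$ unchanged. Keeping $\mu$ fixed, we obtain a linear map that sends $\Phi^Q$ into $\Phi^P$ and $(\bar s,\bar\mu)$ to $(\bar u,\bar\mu)$. Hence $(\bar u,\bar\mu)\in\operatorname{conv}(\Phi^P)$.

Suppose instead that the oracle returns a cut, and let $(u,\mu)\in\Phi^P$. Lemma 3(a), applied to each factor, gives an $s\in Q$ with $s_{\cdot n}=u_{\cdot n}$ and $\langle\alpha',u\rangle\ge\langle\alpha,s\rangle$. Then $(s,\mu)\in\Phi^Q$, so

$$
\langle\alpha',u\rangle+\langle\beta,\mu\rangle+b\ \ge\ \langle\alpha,s\rangle+\langle\beta,\mu\rangle+b\ \ge\ 0. \tag{4}
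$$

The returned inequality is therefore valid for $\operatorname{conv}(\Phi^P)$. It is violated because, by Lemma 3(b),

$$
\langle\alpha',\bar u\rangle+\langle\beta,\bar\mu\rangle+b\ \le\ \langle\alpha,\bar s\rangle+\langle\beta,\bar\mu\rangle+b\ <\ 0. \tag{5}
$$

Finally, $P$ has $O(dn)$ constraints, each in at most two variables. For each factor, running sums give all the values $\langle\alpha,v(a_j)\rangle=\sum_{l\le j}\alpha_la_l+a_j\sum_{l>j}\alpha_l$ in $O(n)$ operations. The two envelopes, with their values and slopes, also take $O(n)$ operations. The data $\bar\mu$, $\beta$, and $b$ are only passed on. □

**Remark 1** In [5], the oracle's cut first goes through an algorithm that repeatedly moves a positive coefficient onto its neighbors. The result is then composed with an interpolation map determined by $J$. In terms of Lemma 1, each move replaces a concave kink of $t\mapsto\langle\alpha,v(t)\rangle$ by a chord, so that algorithm computes a convex envelope implicitly. Definition (3) does the work of both stages: convexity of $h$ gives the signs of $\alpha'$, and the restriction to $J$ gives its support. The two methods need not return the same cut. □

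## 4 Extensions: converse reduction and tight cuts

The proof of Theorem 1 is complete, and this section records some consequences. The first holds even when the convex hulls are not closed.

**Corollary 1** *Let $\bar u\in P$ have lifting $\bar s$. Then $(\bar u,\bar\mu)\in\operatorname{conv}(\Phi^P)$ if and only if $(\bar s,\bar\mu)\in\operatorname{conv}(\Phi^Q)$.*

*Proof* The scaling argument above proves sufficiency. For necessity, write $(\bar u,\bar\mu)$ as a convex combination of finitely many points $(u,\mu)\in\Phi^P$, and let $T$ be the finite set of their vectors $u_{\cdot n}$. The set $K:=\operatorname{conv}\{(s,\mu)\in\Phi^Q\mid s_{\cdot n}\in T\}$ is a polytope. If $(\bar s,\bar\mu)\notin K$, apply Step 4 to an inequality that is valid for $K$ and violated at $(\bar s,\bar\mu)$. Then (4) holds at every point of the convex combination, which contradicts (5). □

**Corollary 2** *The separation problem for $\operatorname{conv}(\Phi^Q)$ can be solved with $O(dn)$ operations and at most one call to a separation oracle for $\operatorname{conv}(\Phi^P)$.*

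*Proof* Consider one factor. For $s\in\mathbb R^n$, let $g$ be the piecewise-linear interpolant of $(0,0),(a_1,s_1),\dots,(a_n,s_n)$. Lemma 1 gives $s=\sum_{j=1}^nw_j(g)v(a_j)$. Thus $v(a_1),\dots,v(a_n)$ form a basis, and $s\in Q_i$ exactly when the slopes of $g$ satisfy $1\ge m_1\ge\dots\ge m_n\ge0$. These are $n+1$ linear inequalities in $s$, each in at most three variables.

If the given point violates one of them in some factor, return that inequality. Otherwise, every interpolant is concave, so the point is its own lifting. By Corollary 1, the two hulls agree on its membership. Any cut for $\operatorname{conv}(\Phi^P)$ is also valid for the subset $\operatorname{conv}(\Phi^Q)$. □

For $\kappa=1$, let $\operatorname{conc}_X(\phi)(u):=\sup\{\mu\mid(u,\mu)\in\operatorname{conv}(\Phi^X)\}$. A valid inequality $\mu\le\langle\alpha,u\rangle+b$ for $\Phi^X$ is *tight* at a point if its right-hand side equals $\operatorname{conc}_X(\phi)$ there. The next statement corresponds to [5, Proposition 7], where the envelope is assumed to be closed.

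**Corollary 3** *Let $\kappa=1$, and let $\bar u\in P$ have lifting $\bar s$. If $\mu\le\langle\alpha,s\rangle+b$ is valid for $\Phi^Q$ and tight at $\bar s$, then $\mu\le\langle\alpha',u\rangle+b$ is valid for $\Phi^P$ and tight at $\bar u$.*

*Proof* Validity follows from (4). By Lemma 3(b) and Corollary 1,

$$
\operatorname{conc}_P(\phi)(\bar u)\le\langle\alpha',\bar u\rangle+b\le\langle\alpha,\bar s\rangle+b=\operatorname{conc}_Q(\phi)(\bar s)=\operatorname{conc}_P(\phi)(\bar u). \qquad\square
$$

**Remark 2** Overestimators and weaker lower bounds are reduced to the form (1) by separate arguments in [5, Sect. 3.4]. They can also be handled directly. For $j<n$, replace $0\le u_j$ in (1) by $\ell_j(u_n)\le u_j$, where $\ell_j$ is affine and $\ell_j(t)\le\min\{a_j,t\}$ on $[0,a_n]$. This covers weaker constant lower bounds. It also covers overestimators, after the substitution $u_j\mapsto a_j+u_n-u_j$ of [5, (7)].

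We still have $Q_i\subseteq P_i$, and Lemmas 2 and 3 do not use the replaced bounds. In the proof of Theorem 1, replace the scaling of $s_j$ by the affine map $s_j\mapsto\rho_js_j+(1-\rho_j)\ell_j(s_n)$, with $\rho_j\in[0,1]$ chosen to send $\bar s_j$ to $\bar u_j$. The rest of the proof is unchanged. □

## 5 Conclusions

We reproved the linear-time reduction of separation over $P$ to separation over $Q$, for arbitrary outer-functions and arbitrary oracles. A concave envelope carries the point from $P$ to $Q$, and a convex envelope over its contact set carries the cut back. Both steps are justified by the same expansion, and both can be implemented with the same planar convex hull routine.
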